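\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\alg}{\eps_{\mathrm{ALG}}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Reusing the Noise in Action Sets Identifies\\the Optimal Level of Human Agency at the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI agent can help a human with a sequential task by restricting the actions on offer. Straitouri, Tsirtsis, Artola Velasco and Gomez-Rodriguez tune this restriction with a Lipschitz bandit algorithm whose simple regret after $n$ episodes is $O(n^{-1/(d+\beta)})$, where $d$ is the zooming dimension. The best exponent available to Lipschitz bandit algorithms is $1/(d+2)$. Does the problem itself require any dependence on $d$? We show that it does not. We give an algorithm that reweights the rewards using the noise that the system drew to build its action sets. On every instance, with probability $1-\delta$, its normalized simple regret is $O(\sqrt{(1+H/\sigma)\log(2/\delta)/n})$, where $H$ is the effective horizon and $\sigma$ is the noise scale. The bound is optimal jointly in $n$, $\delta$, $H$ and $\sigma$. We also determine what each kind of feedback is worth. In units of $(H/\sigma)\log(1/\delta)$, accuracy $\rho$ takes $\Theta(\rho^{-3})$ episodes from total payoffs alone, $\Theta(\rho^{-2}\log(1/\rho))$ from payoffs and noise, and $\Theta(\rho^{-2})$ from rewards and noise. Once $H\geq\log_2(1/\sigma)$, observing entire trajectories brings no further gain.
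\end{abstract}

\section{Introduction}

One way to combine the strengths of a human and a machine is to let the machine shortlist options and the human choose among them. This design was first studied for classification \citep{s23,s24}, and \citet{source} have extended it to sequential decisions. In their system, a parameter $\eps\in[0,1]$ sets the size of a randomized \emph{action set} at every time step. Trying a value of $\eps$ costs a full episode of human effort, so the number of episodes needed to find a good value matters.

\citet{source} prove that the expected payoff is Lipschitz in $\eps$ and apply a zooming algorithm. Their main guarantee (their Proposition~3) is a simple regret of $O(n^{-1/(d+\beta)})$ with probability $1-\delta_n$, where $d$ is the zooming dimension and $\beta$ is a parameter of the algorithm.\footnote{The failure bound in their proof satisfies $\delta_n\geq4\exp(-2^{\beta-3})$. It is therefore informative only if $\beta>2$.} General results on Lipschitz bandits give the exponent $1/(d+2)$, which is $1/3$ in the worst case. All of these bounds treat an episode as a black box. However, the system generates the noise in its own action sets, and so it knows how likely the same episode would have been under other values of $\eps$. Here, we determine how much this knowledge helps.

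\xhdr{Our contributions}
We keep the model, the decision support policies and the objective of \citet{source}, and we add no assumption on the human or the environment. Let $H$ be the effective horizon and $\sigma$ the scale of the noise. Our main result, Proposition~\ref{prop:main}, is an algorithm with normalized simple regret
\[
O\Big(\sqrt{(1+H/\sigma)\log(2/\delta)/n}\Big)
\]
with probability $1-\delta$, for every instance and every $\delta$. The bound involves neither the zooming dimension nor any logarithm of $n$, $H$ or $\sigma$. The algorithm also adapts to easy instances (Proposition~\ref{prop:instance}). A variant that receives from the environment only the total payoff, as the original algorithm does, attains $O(\sqrt{\log n/n})$.

We then prove matching lower bounds. Proposition~\ref{prop:minimax} gives the minimax number of episodes, up to universal constants, for four kinds of feedback. Proposition~\ref{prop:zoom} shows that no black-box algorithm beats the exponent $1/(d+2)$ on this problem, so our rate is out of reach of every Lipschitz bandit method. Proposition~\ref{prop:short} settles, up to logarithms, the remaining case of full trajectories and a very short horizon.

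\xhdr{Further related work}
Our results draw on three areas: Lipschitz bandits, importance weighting across policies, and best-arm identification.

In the area of Lipschitz bandits, the worst-case exponent is due to \citet{k04} and the zooming exponent to \citet{ksu} and \citet{bmss}; \citet{feng} treat simple regret. Recently, \citet{pp} have refined the zooming bounds using integrals of the suboptimality gap. These algorithms observe payoffs only. Our black-box lower bound follows the usual plan of hiding a small bump in the payoff function. The additional step is to realize the bump with action sets, despite the smoothing caused by the noise.

In the area of importance weighting, estimating a whole payoff curve through likelihood ratios is a classical idea \citep{rs}, as is sampling from a mixture to control the weights \citep{hest,vg}. Closest to our work are bandits with mediator feedback. For continuous policy classes, \citet{papini} obtain $\tilde O(\sqrt n)$ cumulative regret if the R\'enyi divergences between policies are bounded (see also \citealp{metelli}). In our problem, these divergences can be infinite because the noise is one-sided. For $N$ policies, \citet{ms} and \citet{eldowa} prove bounds of order $\sqrt{Sn\log N}$, where $S$ measures how much the policies disagree; \citet{klsz} and \citet{bdp} use related ideas for smoothed actions and parameter tuning. After truncation and discretization, and given the bound on $S$ that we prove in Appendix~\ref{app:short}, this approach yields $n^{-1/2}$ up to logarithmic factors. Thus, the principle that reweighting can give a near-parametric rate comes from earlier work. What is new is the exact rate for action sets, which rests on a uniform deviation bound without logarithms and on the lower bound constructions.

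In the area of best-arm identification, our outer loop combines the schedules of median elimination \citep{emm} and sequential halving \citep{kks}. \citet{zhao} analyze the latter for approximately optimal arms. Our lower bounds use the change-of-measure method of \citet{mt} and \citet{kcg}.

\section{Action Sets as Noisy Thresholds}

In this section, we recall the model of \citet{source} and isolate the property that our algorithm uses.

At time $t\geq1$, the environment is in state $Z_t$ and the system sees $S_t=f_S(Z_t)$. An AI agent scores each of $m$ actions, and the scores are min-max normalized. The \emph{gap} $D(S_t,a)\in[0,1]$ of action $a$ is the top score minus the score of $a$. Hence, the best action has gap $0$ and, unless all scores tie, the worst has gap $1$. Under parameter $\eps\in[0,1]$, the action set is
\[
\mathcal C_t=\{a: D(S_t,a)\leq\Theta_t\},\qquad \Theta_t=\eps+W_t .
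\]
The system draws the $W_t$ independently from the half-normal density
\[
g(y)=g_0\,e^{-y^2/2\sigma^2}\,\one\{y\geq0\},\qquad g_0=\sqrt{2/\pi}\,/\sigma .
\]
The human picks $A_t=\pi_H(Z_t,\mathcal C_t,B_t)\in\mathcal C_t$, the state moves to $Z_{t+1}=f_Z(Z_t,A_t,U_t)$, and the reward is $R_t=f_R(Z_t,A_t,Z_{t+1})\in[-r_{\max},r_{\max}]$. The exogenous variables $\xi=(Z_1,(B_t)_t,(U_t)_t)$ have an arbitrary joint law and are independent of $(W_t)_t$. An \emph{instance} is a choice of this law, the scores and the functions above. By induction on $t$,
\begin{equation}\label{eq:structure}
R_t=F_t(\Theta_1,\dots,\Theta_t,\xi)
\end{equation}
for an unknown function $F_t$ that does not depend on $\eps$.

Let $\gamma\in(0,1)$ be the discount factor and $H=1/(1-\gamma)$. We take $r_{\max}=1$ and normalize the payoff of an episode:
\[
Y=\sum_{t\geq1}\alpha_tR_t\in[-1,1],\qquad \alpha_t=(1-\gamma)\gamma^{t-1},\qquad p(\eps)=\EE_\eps[Y].
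\]
To recover the units of \citet{source}, multiply every regret by $r_{\max}H$. In our units, their Proposition~2 states that $p$ is $2g_0H$-Lipschitz. In particular, $p$ has a maximizer $\eps^*$, and we call $\eps$ \emph{$\rho$-optimal} if $p(\eps^*)-p(\eps)\leq\rho$.

Pulling the arm $\eps$ means running a fresh, independent episode with this parameter. An algorithm knows $\sigma$ and $\gamma$, pulls at most $n$ arms adaptively, and returns an arm $\alg$. Its simple regret is $p(\eps^*)-p(\alg)$. Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line.

\section{A Reweighting Algorithm to Identify Optimal Action Sets}

By Eq.~\ref{eq:structure}, the parameter $\eps$ acts only through the thresholds $\Theta_t$, whose law is known. We use this to estimate $p$ on a whole interval from one batch of episodes. The estimate uses a number of steps $\tau$, with mean $\bar\tau$, and an outcome $X\in[-1,1]$. There are two versions.
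\begin{itemize}
\item In the \emph{reward version}, $\tau$ is drawn independently with $\PP[\tau=t]=\alpha_t$, so that $\bar\tau=H$, and $X=R_\tau$.
\item In the \emph{payoff version}, $\tau=\bar\tau=T$ is a fixed positive integer and $X=Y$.
\end{itemize}
To \emph{probe} an interval $I=[a,a+h]\subseteq[0,1]$, we draw an arm from $\mu_I$, the equal mixture of the point mass at $a$ and the uniform distribution on $I$. We pull this arm and record $X$ together with the weight function\footnote{If the episode terminates before step $\tau$, we pad it with zero rewards and fresh noise.}
\begin{equation}\label{eq:weight}
w(\eps)=\frac{f(\eps)}{\int f\,d\mu_I}\quad(\eps\in I),\qquad\text{where}\quad f(\eps)=\prod_{t=1}^{\tau}g(\Theta_t-\eps).
\end{equation}
Let $p_I(\eps)=\EE[Xw(\eps)]$. We first show that the weights are well behaved on intervals of length up to $\sigma/\bar\tau$.\footnote{All proofs are given in Appendix~\ref{app:proofs}.}

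\begin{proposition}\label{prop:weights}
Suppose that $h\leq\sigma/\bar\tau$.
\begin{enumerate}
\item[(i)] On $I$, we have $|p_I|\leq1$. Moreover, $p_I=p$ in the reward version and $|p_I-p|\leq2\gamma^T$ in the payoff version.
\item[(ii)] The function $w$ is nondecreasing up to $\min_{t\leq\tau}\Theta_t$ and zero beyond it.
\item[(iii)] The maximum $V=\max_{\eps\in I}w(\eps)$ satisfies $\EE[e^{V/24}]\leq2$.
\end{enumerate}
\end{proposition}

Given $N$ independent probes of $I$, let $\hat p_I(\eps)$ be the average $\frac1N\sum_{i\leq N}X_iw_i(\eps)$, clipped to $[-1,1]$. Because each weight function rises and then drops once, estimating the whole curve on $I$ is, up to constants, as easy as estimating a single mean.

\begin{proposition}\label{prop:uniform}
Suppose that $h\leq\sigma/\bar\tau$ and let $c_0=192^{-2}$. For all $N\geq1$ and $z>0$,
\[
\PP\Big[\sup_{\eps\in I}|\hat p_I(\eps)-p_I(\eps)|>z\Big]\leq4e^{-c_0Nz^2}.
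\]
\end{proposition}

Consequently, the intervals never need to be refined, however small the target regret is. This is why the zooming dimension disappears. Algorithm~\ref{alg} fixes a partition of $[0,1]$, treats each interval as one arm whose value is the maximum of the payoff on it, and repeatedly discards the worse half of the intervals.

\begin{algorithm}[t]
\caption{Reweighted Interval Halving}\label{alg}
\textbf{Input:} Budget $n$, noise scale $\sigma$, discount factor $\gamma$ (and $T$ in the payoff version).\\
$K\gets2^\ell$, where $\ell\geq0$ is the least integer with $2^\ell\geq\bar\tau/\sigma$\;
\lIf{$n<6K$}{\textbf{return} $0$}
$\mathcal I_1\gets\{[(j-1)/K,\,j/K]:j=1,\dots,K\}$\;
\For{$k=1,\dots,\ell+1$}{
$N_k\gets\Big\lfloor\frac{n}{2|\mathcal I_k|}\Big(\frac1{k(k+1)}+\frac1{\ell+1}\Big)\Big\rfloor$\;
Compute $\hat p_I$ for each $I\in\mathcal I_k$ from $N_k$ fresh probes\;
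\lIf{$k\leq\ell$}{$\mathcal I_{k+1}\gets$ the $|\mathcal I_k|/2$ intervals with the largest $\sup_{\eps\in I}\hat p_I(\eps)$}
}
\textbf{return} a point of the last interval $I$ at which $\hat p_I$ is within $1/n$ of its supremum
\end{algorithm}

\begin{proposition}[Main result]\label{prop:main}
For every instance, every $\sigma>0$, $\gamma\in(0,1)$, $n\geq1$ and $\delta\in(0,1)$, Algorithm~\ref{alg} uses at most $n$ episodes and, with probability at least $1-\delta$,
\begin{align}
p(\eps^*)-p(\alg)&\leq C\sqrt{\frac{(1+H/\sigma)\log(2/\delta)}{n}}&&\text{in the reward version,}\label{eq:main}\\
p(\eps^*)-p(\alg)&\leq C\sqrt{\frac{(1+T/\sigma)\log(2/\delta)}{n}}+4\gamma^T&&\text{in the payoff version.}\label{eq:main2}
\end{align}
\end{proposition}

The algorithm does not depend on $\delta$. Integrating Eq.~\ref{eq:main} therefore bounds the expected simple regret by $C\sqrt{(1+H/\sigma)/n}$. In Eq.~\ref{eq:main2}, the choice $T=\lceil H\log n\rceil$ gives the rate $\sqrt{\log n/n}$. Neither bound depends on the number of actions or states.

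Zooming has the merit of spending little effort on clearly poor regions, and our algorithm retains it. Let $\mathcal N(r)$ be the number of intervals in $\mathcal I_1$ that contain an $r$-optimal arm.

\begin{proposition}\label{prop:instance}
Let $\rho,\delta\in(0,1)$ and $\Gamma=\sup_{r\geq\rho}\mathcal N(r)/r^2$. If $n\geq C\,\Gamma\,(\ell+1)\log(2(\ell+1)/\delta)$, then the reward version of Algorithm~\ref{alg} returns a $\rho$-optimal arm with probability at least $1-\delta$.
\end{proposition}

In a zooming bound, the $r$-optimal arms are counted at a resolution proportional to $r$. Here, they are counted at the fixed resolution $1/K$.

\section{Optimality via Lower Bounds}

In this section, we show that the rates above cannot be improved and that each piece of feedback they use is needed. We assume throughout that
\[
m\geq3,\qquad \sigma\leq1,\qquad \gamma\geq1/2 .
\]
For a given kind of feedback, let $n^*(\rho,\delta)$ be the smallest budget with which some algorithm returns a $\rho$-optimal arm with probability at least $1-\delta$ on every instance with $m$ actions.

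\begin{proposition}\label{prop:minimax}
There is a universal $\rho_0>0$ such that, for all $\rho\leq\rho_0$ and $\delta\leq1/16$, the following table gives $n^*(\rho,\delta)$ up to universal constant factors.
\begin{center}
\begin{tabular}{lll}
\toprule
&Feedback from an episode&Order of $n^*(\rho,\delta)$\\
\midrule
(a)&The payoff $Y$&$(H/\sigma)\,\rho^{-3}\log(1/\delta)$\\
(b)&The payoff $Y$ and the noise $(W_t)_t$&$(H/\sigma)\,\rho^{-2}\log(1/\rho)\log(1/\delta)$\\
(c)&The rewards $(R_t)_t$ and the noise $(W_t)_t$&$(H/\sigma)\,\rho^{-2}\log(1/\delta)$\\
(d)&The full trajectory, provided that $(m-1)^H\geq1/\sigma$&$(H/\sigma)\,\rho^{-2}\log(1/\delta)$\\
\bottomrule
\end{tabular}
\end{center}
The full trajectory comprises all states, gaps, action sets, actions and rewards, as well as $(W_t)_t$.
\end{proposition}

The condition in (d) is mild. It holds whenever $H\geq\log_2(1/\sigma)$, and the study of \citet{source} has $H=1/\sigma=100$.

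Row (a) covers every Lipschitz bandit algorithm. Such algorithms also fall short at each positive zooming dimension. Let $\mathcal P(d,\lambda)$ be the class of instances in which, for every $r\in(0,1]$, the $r$-optimal arms can be covered by at most $\lambda r^{-d}$ intervals of length $r$.

\begin{proposition}\label{prop:zoom}
For every $d\in(0,1]$, there are $\lambda,c',\rho'>0$, depending only on $d$, $\sigma$ and $\gamma$, with the following property. Let $\rho\leq\rho'$ and $\delta\leq1/16$. If an algorithm observes only payoffs and returns a $\rho$-optimal arm with probability at least $1-\delta$ on every instance in $\mathcal P(d,\lambda)$, then $n\geq c'\rho^{-(d+2)}\log(1/\delta)$.
\end{proposition}

Finally, if the condition in (d) fails, an episode can produce only a few sequences of action sets before discounting makes the rest negligible. An algorithm that sees the gaps can exploit this. Define
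\[
K_t=\min\{(m-1)^t,\,H/\sigma\},\qquad \Psi(n)=\max_{t\in\{0,1,\dots\}}\gamma^t\min\big\{1,\sqrt{K_t/n}\big\}.
\]

\begin{proposition}\label{prop:short}
Suppose that full trajectories are observed, and let $n\geq1$. Every algorithm has simple regret above $c\,\Psi(n)$ with probability more than $1/16$ on some instance. Conversely, some algorithm has expected simple regret at most $C\,\Psi(n)\log^2(nH/\sigma)$ on every instance.
\end{proposition}

For example, $\Psi(n)=n^{-1/2}$ if $\gamma^2(m-1)\leq1$. The dependence on $\sigma$ is then at most polylogarithmic, so the condition in (d) cannot be dropped.

\section{Discussion and Limitations}

We now comment on the scope of the results and on what they leave open.

\xhdr{Methodology}
The gain comes from Eq.~\ref{eq:structure}, so it does not extend to arbitrary Lipschitz bandits. It would also be lost if the human were told $\eps$ and reacted to it, which the model excludes. Proposition~\ref{prop:short} leaves a logarithmic gap, and we have not treated levels of agency that vary with the state.

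\xhdr{Evaluation}
Our results are theoretical, and we have not optimized the constants. In particular, $\rho_0$ is very small, and the bounds do not say which algorithm is better at the budget of a particular study. An empirical comparison would require logging the noise along with the rewards.

\xhdr{Broader Impact}
A smaller budget means that fewer people are exposed to a poorly tuned system. However, simple regret does not measure the harm done during exploration, which would need separate control in high-stakes uses.

\section{Conclusions}

We have shown that the best level of human agency in a decision support system based on action sets can be found at the rate $n^{-1/2}$, whatever the zooming dimension. The system only has to remember its own noise and reweight the rewards. Our lower bounds show that the resulting dependence on the budget, the confidence, the horizon and the noise scale is optimal.

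\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:weights}}

(i) Given $\tau$, the vector $(\Theta_1,\dots,\Theta_\tau)$ of a probe is independent of $\xi$ and has density $\int f\,d\mu_I$. This density is at least $f(a)/2$, which is positive on $[a,\infty)^\tau$. Under an arm $\eps\in I$, the same vector has density $f(\eps)$, which vanishes outside $[a,\infty)^\tau$. By Eq.~\ref{eq:structure}, it follows that
\[
\EE[w(\eps)\mid\tau]=1\qquad\text{and}\qquad\EE[R_t\,w(\eps)\mid\tau]=\EE_\eps[R_t]\quad\text{for }t\leq\tau .
\]
The first identity gives $|p_I|\leq1$. In the reward version, the second gives $p_I(\eps)=\sum_t\alpha_t\EE_\eps[R_t]=p(\eps)$. In the payoff version, the first $T$ terms of $p_I$ and $p$ agree, and each remainder is at most $\sum_{t>T}\alpha_t=\gamma^T$ in absolute value.

(ii) The function $f$ vanishes beyond $\min_t\Theta_t$. Below this point,
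\begin{equation}\label{eq:score}
f'(\eps)=f(\eps)\sum_{t\leq\tau}\frac{\Theta_t-\eps}{\sigma^2}\geq0 .
\end{equation}

(iii) Let $\Lambda=h\sum_{t\leq\tau}(\Theta_t-a)/\sigma^2$. Integrating Eq.~\ref{eq:score} gives, for $\eps\in I$,
\[
f(\eps)\leq f(a)+\frac\Lambda h\int_If(x)\,dx\leq2(1+\Lambda)\int f\,d\mu_I .
\]
Hence $V\leq2(1+\Lambda)$. Since $\Theta_t-a\leq W_t+h$ and $h\leq\sigma/\bar\tau\leq\sigma$, we also have $\Lambda\leq\bar\tau^{-1}\sum_{t\leq\tau}(1+W_t/\sigma)$. Now $\EE[e^{1+W_t/\sigma}]\leq2e^{3/2}\leq e^3$, so Jensen's inequality gives $\EE[e^{s(1+W_t/\sigma)}]\leq e^{3s}$ for $s\in[0,1]$. Taking $s=1/(12\bar\tau)$, we get
\[
\EE[e^{V/24}]\leq e^{1/12}\,\EE[e^{\tau/(4\bar\tau)}].
\]
The last expectation is $e^{1/4}\leq4/3$ in the payoff version. In the reward version, it is $(1-\gamma)/(e^{-1/(4H)}-\gamma)\leq4/3$, because $e^{-1/(4H)}-\gamma\geq3/(4H)$. Finally, $\frac43e^{1/12}\leq2$. \qed

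\subsection{Proof of Proposition~\ref{prop:uniform}}

Let $G=\sup_{\eps\in I}|\sum_{i\leq N}(X_iw_i(\eps)-p_I(\eps))|$. The functions involved are left-continuous, so the supremum may be taken over a countable set. Let $\zeta_1,\dots,\zeta_N$ be independent uniform signs and let $s>0$. By symmetrization,
\begin{equation}\label{eq:symm}
\EE[e^{sG}]\leq\EE\exp\Big(2s\sup_\eps\Big|\sum_i\zeta_iX_iw_i(\eps)\Big|\Big).
\end{equation}

We first treat monotone functions. Condition on the probes, and let $u_i:I\to[0,V_i]$ be nondecreasing. If the $\eta_i$ are independent and uniform on $[0,1]$, then $u_i(\eps)=V_i\,\PP[\eta_iV_i<u_i(\eps)]$. For fixed $\eta$, the sets $\{i:\eta_iV_i<u_i(\eps)\}$ grow with $\eps$. They are thus initial segments of one ordering of the indices, which does not depend on $\zeta$. Let $\Sigma_k$ be the partial sums of the terms $\zeta_iX_iV_i$ in this ordering. Jensen's inequality and L\'evy's inequality, $\PP[\max_k|\Sigma_k|>x]\leq2\PP[|\Sigma_N|>x]$, give
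\begin{equation}\label{eq:monotone}
\EE_\zeta\exp\Big(4s\sup_\eps\Big|\sum_i\zeta_iX_iu_i(\eps)\Big|\Big)
\leq\EE_{\eta,\zeta}\big[e^{4s\max_k|\Sigma_k|}\big]
\leq2\,\EE_\zeta\big[e^{4s|\Sigma_N|}\big]
\leq4\prod_i\cosh(4sV_i).
\end{equation}

By Proposition~\ref{prop:weights}(ii), $w_i$ is the difference of two such functions: its running maximum, and $V_i$ times the indicator that $\eps$ exceeds the smallest threshold of probe $i$. Combining Eqs.~\ref{eq:symm} and~\ref{eq:monotone} with $e^{x+y}\leq(e^{2x}+e^{2y})/2$, we obtain $\EE[e^{sG}]\leq4(\EE\cosh(4sV))^N$.

For $\theta\in[0,1]$, the power series of $\cosh$ shows that $\cosh(\theta x)-1\leq\theta^2(\cosh x-1)$. We apply this with $\theta=96s$ and $x=V/24$. By Proposition~\ref{prop:weights}(iii),
\[
\EE[e^{sG}]\leq4\exp(96^2s^2N)\qquad\text{for }s\leq1/96 .
\]
For $z\leq2$, Markov's inequality with $s=z/(2\cdot96^2)$ gives $\PP[G>Nz]\leq4e^{-c_0Nz^2}$. Since $|p_I|\leq1$, clipping does not increase the error, and it makes errors above $2$ impossible. \qed

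\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

The number of episodes is $\sum_k|\mathcal I_k|N_k\leq n$, because $\sum_k\frac1{k(k+1)}\leq1$. We have $K\leq1+2\bar\tau/\sigma$, and the regret is always at most $2$, so we may assume that $n\geq6K$. Write $s_k=|\mathcal I_k|=2^{1-k}K$. Since $2^{k-2}/(k(k+1))\geq1/6$, the quantity rounded in the definition of $N_k$ is at least $1$. Therefore,
\begin{equation}\label{eq:Nk}
N_k\geq\max\Big\{\frac nK\cdot\frac{2^{k-3}}{k(k+1)},\ \frac{n}{4s_k(\ell+1)}\Big\}.
\end{equation}

Let $v(I)=\sup_Ip_I$, and let $I_k^*$ maximize $v$ over $\mathcal I_k$. Fix tolerances $z_k>0$. We call $I\in\mathcal I_k$ \emph{accurate} if $\sup_I|\hat p_I-p_I|\leq z_k$ in iteration $k$. We call the iteration \emph{clean} if $I_k^*$ is accurate and fewer than $s_k/4$ intervals are inaccurate. Conditionally on the past, Proposition~\ref{prop:uniform} and Markov's inequality for the number of inaccurate intervals give
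\begin{equation}\label{eq:clean}
\PP[\text{iteration $k$ is not clean}]\leq(4+16)\,e^{-c_0N_kz_k^2}.
\end{equation}

Suppose that an iteration $k\leq\ell$ is clean and discards $I_k^*$. Some surviving interval $J$ is accurate, and
\[
v(J)\geq\sup\hat p_J-z_k\geq\sup\hat p_{I_k^*}-z_k\geq v(I_k^*)-2z_k .
\]
If the last iteration is clean, its only interval is accurate. Hence, if all iterations are clean,
\begin{equation}\label{eq:loss}
v(I^*_{k+1})\geq v(I_k^*)-2z_k\quad(k\leq\ell),\qquad p_{I^*_{\ell+1}}(\alg)\geq v(I^*_{\ell+1})-2z_{\ell+1}-1/n .
\end{equation}

Now take $z_k^2=\log(20\cdot2^k/\delta)/(c_0N_k)$. By Eq.~\ref{eq:clean}, all iterations are clean with probability at least $1-\delta$. In that case, Eqs.~\ref{eq:Nk} and~\ref{eq:loss} give
\[
v(I_1^*)-p_{I^*_{\ell+1}}(\alg)\leq\frac1n+C\sqrt{\frac Kn}\sum_{k\geq1}\sqrt{\frac{k(k+1)\log(20\cdot2^k/\delta)}{2^k}}\leq C\sqrt{\frac{K\log(2/\delta)}n}.
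\]
By Proposition~\ref{prop:weights}(i), the left-hand side is the simple regret in the reward version, and is within $4\gamma^T$ of it in the payoff version. \qed

\subsection{Proof of Proposition~\ref{prop:instance}}

We keep the notation of Appendix~\ref{app:main}. Taking $r=2$ and $r=\rho$ shows that $\Gamma\geq\max\{K/4,\rho^{-2}\}$. For $C$ large enough, we thus have $n\geq6K$ and $1/n\leq\rho/2$. Set $r_k=\sqrt{s_k/(4\Gamma)}$ and $z_k=r_k/16$. By Eqs.~\ref{eq:Nk} and~\ref{eq:clean}, all iterations are clean except with probability
\[
20(\ell+1)\exp\Big(-\frac{c_0n}{4096(\ell+1)\Gamma}\Big)\leq\delta .
\]

Assume that they are. The $r_k$ decrease, and $r_{\ell+1}<\rho$. We claim that an interval containing an optimal arm survives every iteration with $r_k\geq\rho$. By induction, suppose that $I_k^*$ contains an optimal arm. Among the $s_k/2$ survivors, at most $\mathcal N(r_k)\leq\Gamma r_k^2=s_k/4$ contain an $r_k$-optimal arm, and fewer than $s_k/4$ are inaccurate. So some accurate survivor $J$ has $v(J)<v(I_k^*)-r_k$. As $r_k>2z_k$, the interval $I_k^*$ is ranked above $J$ and survives too.

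By Eq.~\ref{eq:loss}, the remaining iterations lose at most
\[
\frac1n+\sum_{k:\,r_k<\rho}2z_k\leq\frac\rho2+\frac{\rho}{8(1-2^{-1/2})}\leq\rho .
\]
This proves the proposition. \qed

\subsection{Tools for the lower bounds}

We use three elementary facts. First, $\gamma\geq1/2$ implies $H\geq2$ and $\gamma^H\geq1/4$. Second, the hazard rate $\chi(y)=g(y)/\PP[W_1\geq y]$ satisfies $\chi(0)=g_0$ and $0\leq\chi'\leq\sigma^{-2}$ \citep{samp}. In particular,
\begin{equation}\label{eq:tail}
\PP\Big[\min_{t\leq T}W_t\geq y\Big]\leq e^{-Tg_0y}\qquad(y\geq0).
\end{equation}
Third, the KL divergence is at most the $\chi^2$ divergence. For the laws of two random signs with means $\mu$ and $\mu'$, where $|\mu'|\leq3/4$, this gives
\begin{equation}\label{eq:kl}
\KL\leq\frac{(\mu-\mu')^2}{1-\mu'^2}\leq3(\mu-\mu')^2 .
\end{equation}
The next lemma is the standard change-of-measure argument.

\begin{lemma}\label{lem:test}
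Consider a reference instance and $M\geq2$ alternative instances whose sets of $\rho$-optimal arms are pairwise disjoint. Let $Q^\eps$ and $Q_j^\eps$ be the laws of the feedback from arm $\eps$ in the reference and in alternative $j$. Suppose that $\sum_j\KL(Q^\eps\|Q_j^\eps)\leq\kappa$ for all $\eps$. If an algorithm returns a $\rho$-optimal arm with probability at least $1-\delta\geq15/16$ on every alternative, then $n\geq M\log(1/\delta)/(4\kappa)$.
\end{lemma}

\begin{proof}
Let $P$ and $P_j$ be the laws of the whole interaction. By the chain rule, $\sum_j\KL(P\|P_j)\leq n\kappa$. Draw $j$ uniformly, and consider the event that the output is $\rho$-optimal for alternative $j$. It has probability at most $1/2$ if the algorithm runs on the reference, and at least $1-\delta$ if it runs on alternative $j$. By data processing, $n\kappa/M\geq\frac12\log\frac1{4\delta(1-\delta)}\geq\frac14\log\frac1\delta$.
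\end{proof}

All our instances have the following form. The representation is a nondecreasing vector $s=(0,s_2,\dots,s_{m-1},1)$, and action $a$ has score $1-s_a$ and hence gap $s_a$. The human picks the offered action with the largest index, and the state stores the history. At each step, the environment can therefore choose up to $m-2$ points of $[0,1]$, depending on the past, and learn from $A_t$ which of them are at most $\Theta_t$. We say that it \emph{compares} $\Theta_t$ with these points. Unused gaps are set to $1$.

We say that an instance \emph{pays a sign after $T$ steps} if it draws $\zeta\in\{-1,1\}$ in the $T$-th transition and then freezes, with $R_t=0$ for $t\leq T$ and $R_t=\zeta$ for $t>T$. In this case, $Y=\gamma^T\zeta$.

\subsection{Proof of Proposition~\ref{prop:minimax}}\label{app:minimax}

\xhdr{Upper bounds}
Rows (c) and (d) follow from Eq.~\ref{eq:main}, and row (b) follows from Eq.~\ref{eq:main2} with $T=\lceil H\log(8/\rho)\rceil$. For row (a), Lipschitz continuity shows that a uniform grid of $N=O(H/(\sigma\rho))$ points contains a $\rho/2$-optimal arm. Median elimination \citep{emm} finds an arm within $\rho/2$ of the best of $N$ bounded arms, with probability $1-\delta$, using $O(N\rho^{-2}\log(1/\delta))$ pulls.

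\xhdr{Lower bound for (a)}
This is the case $d=1$ of Appendix~\ref{app:zoom}, where we track the constants.

\xhdr{Lower bounds for (b) and (c)}
Let $T\geq8H$ be an integer and let $\nu=Tg_0\geq12$. Put $M=\lfloor\nu/6\rfloor$, so that $M\geq2$ and $M\geq cT/\sigma$. For $j=1,\dots,M$, let $x_j=6(j-1)/\nu$ and
\[
E_j=\Big\{\min_{t\leq T}\Theta_t\geq x_j\Big\}\cap\Big\{\min_{T<t\leq2T}\Theta_t<x_j+3/\nu\Big\},\qquad q_j(\eps)=\PP_\eps[E_j].
\]
An environment can decide whether $E_j$ holds with one comparison per step. By Eq.~\ref{eq:tail}, $q_j(x_j)\geq1-e^{-3}\geq3/4$, and $q_j(\eps)\leq e^{-\nu(x_j-\eps)}$ for $\eps\leq x_j$. Also, $q_j(\eps)=0$ for $\eps\geq x_j+3/\nu$. It follows that the sets $\{q_j>1/2\}$ are disjoint and that $\sum_jq_j(\eps)\leq1+e^{-3}+e^{-9}+\dots\leq2$. Note that $E_j$ is determined by the arm and the observed noise, whose law is the same in all instances.

For (c), take $T=\lceil8H\rceil$ and $\Delta=8\rho\gamma^{-2T}$. Then $\Delta\leq C\rho$, and $\Delta\leq1/2$ if $\rho_0$ is small. All instances pay a sign after $2T$ steps. In the reference, the sign is fair. In alternative $j$, it has mean $\Delta$ on $E_j$ and is fair otherwise. The expected payoff is $8\rho\,q_j$, so every $\rho$-optimal arm has $q_j\geq5/8$. By Eq.~\ref{eq:kl}, Lemma~\ref{lem:test} applies with $\kappa=6\Delta^2$, which proves (c).

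For (b), let $T$ be the largest integer with $\eta:=\gamma^{2T}\geq16\rho$. Then $\eta<64\rho$ and, if $\rho_0$ is small, $T\geq8H$ and $T\geq cH\log(1/\rho)$. The initial state contains a variable $\Xi$ that is uniform on $[-1,1]$. In the reference, $R_t=\Xi$ for all $t$. In alternative $j$,
\[
R_t=\Xi+\one\{t>2T\}\,\one_{E_j}\,(1-|\Xi|)\in[-1,1].
\]
The expected payoff is $\eta q_j/2$, so again every $\rho$-optimal arm has $q_j\geq5/8$. Outside $E_j$, we have $Y=\Xi$. On $E_j$, the payoff $Y=\Xi+\eta(1-|\Xi|)$ is the image of $\Xi$ under an increasing bijection of $[-1,1]$ with slopes $1\pm\eta$. The ratio of the uniform density to the density of $Y$ is then $1\pm\eta$, and the $\chi^2$ divergence is $\eta^2$. Hence, Lemma~\ref{lem:test} applies with $\kappa=2\eta^2$, which proves (b).

\xhdr{Lower bound for (d)}
The points compared by the environment are now visible, so they must not reveal the alternative. We therefore let every instance run the same search for the arm being pulled. The candidate arms are unevenly spaced, which keeps the search short.

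\begin{lemma}\label{lem:search}
Let $t\geq0$ be an integer. There are $M\geq2$ arms $x_0,\dots,x_{M-1}$, with $M\geq\min\{H/(2\sigma),\,H(m-1)^t\}$, and an environment that computes an index in $t+\lceil51H\rceil$ steps, such that under arm $x_j$ the index equals $j$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $b=m-1$, $L=3H\geq6$ and $l=1/(g_0L)$. Let $\mathrm{val}(i)$ be the exponent of the largest power of two dividing $i$, and set
\[
x_0=0,\qquad x_i=x_{i-1}+l\,(3/2)^{\mathrm{val}(i)}.
\]
Then $x_i\leq l\sum_{k\geq0}(i/2^k)(3/2)^k=4li$. Let $k_0$ be the least integer with $(3/2)^{k_0}\geq3L$; since $L\geq6$, we have $k_0\leq2L$. Take $M=\min\{\lceil g_0L/4\rceil,\,2^{k_0}b^t\}$. As $g_0\geq0.79/\sigma$, this value satisfies the stated bounds, and $x_{M-1}<1$.

The search asks questions of the form ``is $j\geq i$?''. For $i\geq M$, it takes the answer to be no. For $i<M$, it compares the thresholds with $x_i$ during some number of steps, and answers yes if all of them are at least $x_i$. There are two phases.
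\begin{enumerate}
\item A $b$-ary search finds $\lfloor j/2^{k_0}\rfloor$ in $t$ steps. Each step asks $b-1$ questions at once, and every $i$ asked about is a multiple of $2^{k_0}$.
\item A binary search finds the digits $k=k_0-1,\dots,0$ of $j$. The question for digit $k$ has $\mathrm{val}(i)=k$ and lasts $\lceil(k+3)L(2/3)^k\rceil$ steps.
\end{enumerate}
Since $\sum_{k\geq0}(k+3)(2/3)^k=15$, the search takes at most $t+k_0+15L\leq t+51H$ steps. We pad it to the stated length.

Under arm $x_j$, consider the questions asked when all answers are correct. They form a deterministic list in which no $i$ appears twice. A question with $i\leq j$ or $i\geq M$ is never answered wrongly. In the first phase, if $i$ is the $r$-th multiple of $2^{k_0}$ above $j$, then $x_i-x_j\geq rl(3/2)^{k_0}\geq3r/g_0$. By Eq.~\ref{eq:tail}, the error probability is at most $e^{-3r}$. In the second phase, if $i>j$ is asked about for digit $k$, then $x_i-x_j\geq l(3/2)^k$, and the error probability is at most $e^{-(k+3)}$. The total is at most $\sum_{r\geq1}e^{-3r}+\sum_{k\geq0}e^{-(k+3)}<1/4$.
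\end{proof}

Let $T=t+\lceil51H\rceil$ and $0<\Delta\leq1/2$. All instances run this search and pay a sign after $T$ steps. In the reference, the sign is fair. In alternative $j$, it has mean $\Delta$ if the computed index is $j$, and is fair otherwise. Let $q_j(\eps)$ be the probability of index $j$ under arm $\eps$, so that $\sum_jq_j\leq1$.

The expected payoff in alternative $j$ is $\gamma^T\Delta q_j$. Every $(\gamma^T\Delta/8)$-optimal arm thus has $q_j\geq5/8$, and these sets of arms are disjoint. The laws of the full trajectories differ only in the conditional law of the sign, so Lemma~\ref{lem:test} applies with $\kappa=3\Delta^2$. We conclude that
\begin{equation}\label{eq:full}
\text{accuracy }\gamma^T\Delta/8\text{ with confidence }1-\delta\text{ requires }n\geq\frac{M\log(1/\delta)}{12\Delta^2}.
\end{equation}
For (d), take $t=\lceil H\rceil$. Then $M\geq H/(2\sigma)$ and $\gamma^T\geq c$, and it remains to choose $\Delta=8\rho\gamma^{-T}$. \qed

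\subsection{Proof of Proposition~\ref{prop:zoom}}\label{app:zoom}

We first build a narrow bump, and then hide it in a background of zooming dimension $d$.

\xhdr{The bump}
Let $T=\lceil H\rceil$, so that $\gamma^T\geq1/8$. Let $\nu=Tg_0$ and $\psi(y)=\PP[\min_{t\leq T}W_t\geq y/\nu]$. Then $\psi=1$ on $(-\infty,0]$ and $\psi'(0+)=-1$. For $y>0$,
\[
\psi''(y)=\nu^{-2}\big(T^2\chi(y/\nu)^2-T\chi'(y/\nu)\big)\psi(y).
\]
Since $T\sigma^2g_0^2=2T/\pi\geq1$, we have $T\chi(y/\nu)/\nu\leq1+y$ and $0\leq T\chi'/\nu^2\leq1$. Together with Eq.~\ref{eq:tail}, this gives $|\psi''(y)|\leq(1+y)^2e^{-y}\leq4e^{-y/2}$.

Let $\omega=256\rho$ and assume that $\omega\leq1/56$. Because $\psi'$ jumps by $-1$ at $0$, Taylor's formula gives
\[
\phi(y):=2\psi(y)-\psi(y-\omega)-\psi(y+\omega)=(\omega-|y|)_++e(y),\qquad e(y)=-\int_0^\infty(\omega-|y-z|)_+\psi''(z)\,dz .
\]
The bound on $\psi''$ implies
\begin{equation}\label{eq:bump}
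|e(y)|\leq7\omega^2e^{-|y|/2}\leq\omega/8,\qquad|e'(y)|\leq8\omega\leq1/7 .
\end{equation}

The \emph{bump experiment at $x$} draws a point and a sign. The pair is $(x,+1)$ with probability $1/2$, and each of $(x\pm\omega/\nu,-1)$ with probability $1/4$. The experiment outputs this sign if $\Theta_1,\dots,\Theta_T$ are all at least the point, and a fair sign otherwise. Under arm $\eps$, the output has mean $\phi(\nu(x-\eps))/4$.

\xhdr{The background}
If $d=1$, the \emph{background experiment} outputs a fair sign, and we set $u=0$. If $d<1$, let $a=d/(1-d)$. The experiment draws $\Xi\in[0,1]$ with $\PP[\Xi>x]=(1-x)^a$. It outputs $-1$ if $\Theta_1<\Xi$, and a fair sign otherwise. The output has mean $-u(\eps)$, where
\[
u(\eps)=\PP[\eps+W_1<\Xi]=\int_0^{1-\eps}(1-\eps-y)^ag(y)\,dy .
\]
Since $g(1)\leq g\leq g_0$ on $[0,1]$ and $u'(\eps)=-\EE[g(\Xi-\eps)]$, we have, for $\eps<1$,
\begin{equation}\label{eq:u}
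(1-d)\,g(1)\leq\frac{u(\eps)}{(1-\eps)^{1/(1-d)}}\leq(1-d)\,g_0,\qquad|u'(\eps)|\leq g_0(1-\eps)^a .
\end{equation}

\xhdr{The instances}
For $j\geq1$, let $x_j=1-(2j-1)\omega/\nu$ and $J_j=(x_j-\omega/\nu,\,x_j+\omega/\nu)$. Keep the $M$ indices for which $J_j\subseteq\{\eps\in[0,1]:u(\eps)\leq\omega/16\}$. If $d=1$, then $M=\lfloor\nu/(2\omega)\rfloor\geq\max\{2,cH/(\sigma\rho)\}$. If $d<1$ and $\rho$ is small, Eq.~\ref{eq:u} gives $M\geq\max\{2,c''\rho^{-d}\}$ for some $c''=c''(d,\sigma,\gamma)>0$.

Alternative $j$ runs either the background experiment or the bump experiment at $x_j$, with equal probability, and pays the resulting sign after $T$ steps. The reference replaces the bump experiment with a fair sign. The mean of the sign is $-u/2$ in the reference and
\[
\mu_j(\eps)=-u(\eps)/2+\phi(\nu(x_j-\eps))/8
\]
in alternative $j$. By Eq.~\ref{eq:bump}, $\mu_j(x_j)\geq5\omega/64$, whereas $\mu_j\leq\omega/64$ outside $J_j$. Every arm outside $J_j$ therefore has regret at least $\gamma^T\omega/16\geq2\rho$, so the sets of $\rho$-optimal arms are disjoint.

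For a fixed arm, the points $y_j=\nu(x_j-\eps)$ are $2\omega$ apart. At most one lies in $(-\omega,\omega)$, and $\sum_je^{-|y_j|}\leq2+1/\omega$. The payoff reveals only the sign, so Eqs.~\ref{eq:kl} and~\ref{eq:bump} give
\[
\sum_j\KL(Q^\eps\|Q_j^\eps)\leq C\big(\omega^2+\omega^4(2+1/\omega)\big)\leq C\rho^2 .
\]
By Lemma~\ref{lem:test}, $n\geq cM\rho^{-2}\log(1/\delta)$. For $d=1$, this is the lower bound of Proposition~\ref{prop:minimax}(a).

\xhdr{The covering condition}
Every instance belongs to $\mathcal P(1,2)$, so let $d<1$. The implied constants below depend only on $d$, $\sigma$ and $\gamma$.

Suppose first that $\rho<r\leq1$. Since $\max\mu_j\geq0$ and $\mu_j\leq-u/2+\omega$, every $r$-optimal arm satisfies $u\leq16r+2\omega\leq528r$. By Eq.~\ref{eq:u}, these arms lie in an interval of length $O(r^{1-d})$, which is covered by $O(r^{-d})$ intervals of length $r$.

Suppose now that $r\leq\rho$, so that all $r$-optimal arms lie in $J_j$. If $\rho'$ is small, Eq.~\ref{eq:u} gives $|u'|\leq\nu/16$ on $J_j$. By Eq.~\ref{eq:bump}, $\mu_j$ then decreases away from $x_j$ on $J_j$ with slope at least $\frac67\cdot\frac\nu8-\frac\nu{32}\geq\frac\nu{16}$. The $r$-optimal arms are thus within $128r/\nu$ of $x_j$, and $O(1)$ intervals of length $r$ cover them.

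Hence, all alternatives belong to $\mathcal P(d,\lambda)$ for some $\lambda$ that does not depend on $\rho$. \qed

\subsection{Proof of Proposition~\ref{prop:short}}\label{app:short}

\xhdr{Lower bound}
Let $t$ attain the maximum in $\Psi(n)$. Lemma~\ref{lem:search} gives $M\geq K_t/2$. We apply Eq.~\ref{eq:full} with $\delta=1/16$ and $\Delta=\min\{1/2,\sqrt{M/(5n)}\}$. The required budget is at least $5n\log(16)/12>n$, and the accuracy is $\gamma^{t+\lceil51H\rceil}\Delta/8\geq c\,\Psi(n)$.

\xhdr{Upper bound}
We use EXP4 \citep{auer} with the variance bound of \citet{ms}, applied to each time step separately. Given $\xi$, a sequence $\mathbf c$ of $t$ action sets determines the first $t$ states and rewards. Its probability $P_t(\eps;\mathbf c)$ under arm $\eps$ is a product of $t$ half-normal probabilities, which can be computed from the observed gaps. We claim that, for every $\xi$ and $t\geq1$,
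\begin{equation}\label{eq:envelope}
\sum_{\mathbf c}\sup_{\eps\in[0,1]}P_t(\eps;\mathbf c)\leq\Upsilon_t:=3\min\{(m-1)^t,\,t/\sigma\}.
\end{equation}

To see this, let $f(\eps;\theta)=\prod_{s\leq t}g(\theta_s-\eps)$ and $\bar f(\theta)=\sup_{\eps\in[0,1]}f(\eps;\theta)$. By Eq.~\ref{eq:score},
\[
\bar f(\theta)\leq f(0;\theta)+\int_0^1f(\eps;\theta)\sum_{s\leq t}\frac{\theta_s-\eps}{\sigma^2}\,d\eps .
\]
Distinct sequences $\mathbf c$ come from disjoint sets of threshold vectors $\theta$. The sum in Eq.~\ref{eq:envelope} is therefore at most $\int\bar f\leq1+t\,\EE[W_1]/\sigma^2=1+tg_0\leq3t/\sigma$. Next, thresholds below $1$ produce at most $m-1$ different sets at each step, so $[0,1)^t$ contributes at most $(m-1)^t$ to the sum. The other threshold vectors contribute at most
\[
\int_{\max_s\theta_s\geq1}\bar f\leq1+\EE\Big[\frac{\sum_sW_s}{\sigma^2}\int_0^1\one\{\max_sW_s\geq1-\eps\}\,d\eps\Big]\leq1+\frac{\EE[(\sum_sW_s)^2]}{\sigma^2}\leq1+t^2 .
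\]
Since $1+t^2\leq2(m-1)^t$, Eq.~\ref{eq:envelope} follows.

Let $T$ be the largest integer in $[0,\lceil H\log n\rceil]$ with $K_T\leq n$. Either $\gamma^T\leq1/n$, or $K_{T+1}>n$ and so $\gamma^{T+1}\leq\Psi(n)$. As $\Psi(n)\geq n^{-1/2}$, we get $\gamma^T\leq2\Psi(n)$ in both cases. Hence, it costs at most $C\Psi(n)$ to ignore the rewards after step $T$ and to restrict the arms to a uniform grid of $N=\lceil nH/\sigma\rceil+1$ points. If $T=0$, any arm will do.

Otherwise, in each episode, we draw an arm from the exponential weights distribution $\mu$ on the grid, and we estimate the loss of every grid point by
\[
\hat L(\eps)=\sum_{t\leq T}\alpha_t\,\frac{1-R_t}2\cdot\frac{P_t(\eps;\mathcal C_1,\dots,\mathcal C_t)}{\sum_{\eps'}\mu(\eps')P_t(\eps';\mathcal C_1,\dots,\mathcal C_t)} .
\]
This estimate is nonnegative and unbiased for $\sum_{t\leq T}\alpha_t(1-\EE_\eps[R_t])/2$. Averaged over $\eps\sim\mu$, the second moment of the $t$-th ratio is
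\[
\EE_\xi\sum_{\mathbf c}\frac{\sum_\eps\mu(\eps)P_t(\eps;\mathbf c)^2}{\sum_\eps\mu(\eps)P_t(\eps;\mathbf c)}\leq\Upsilon_t .
\]
By Minkowski's inequality, $\EE\sum_\eps\mu(\eps)\hat L(\eps)^2\leq A^2$, where $A=\sum_{t\leq T}\alpha_t\sqrt{\Upsilon_t}$.

For nonnegative losses, exponential weights with rate $\eta$ has regret at most $(\log N)/\eta$ plus $\eta/2$ times the sum over episodes of $\sum_\eps\mu(\eps)\hat L(\eps)^2$. We take $\eta=\sqrt{2\log N/(nA^2)}$ and return the arm of a uniformly random episode. The expected simple regret is then at most $2A\sqrt{2\log N/n}+C\Psi(n)$.

Finally, $T\leq H(1+\log n)$. For $t\leq T$, we thus have $\Upsilon_t\leq3K_t(1+\log n)$, and $K_t\leq n$ gives $\alpha_t\sqrt{K_t/n}\leq2\Psi(n)/H$. Therefore $A/\sqrt n\leq C\Psi(n)(1+\log n)^{3/2}$, which proves the bound. \qed

\end{document}
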